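# The Cost of Procuring Heterogeneous Storage Through De-rating Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Capacity markets compare storage units through de-rating factors, although the contribution of a unit depends on the rest of the fleet. This paper determines what that simplification can cost. We consider a single node, a fixed pool of small indivisible bids whose durations differ by a factor of at most $R$, and a limit on expected energy-not-served. The worst-case ratio of the true cost of the procured fleet to the least possible cost is found exactly for three rules. It is $1+\ln R$ when contracts are awarded in turn at marginal factors, even if the risk model changes between awards. In a descending clock auction it is $\sqrt R$ with the best fixed factors, and $R$ with continually updated marginal factors. We then construct a strategy-proof clock auction with ratio $O(\log^2R)$, and prove that every deterministic clock auction has ratio $\Omega(\sqrt{\log R/\log\log R})$. The guarantees hold up to an additive term proportional to the largest bid, and are independent of the shortfall distribution and the reliability target.

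## I. Introduction

A capacity market aims to buy the cheapest fleet that meets a reliability standard. To make bids comparable, it multiplies each power rating by a *de-rating factor*. The British (GB) market ranks the resulting prices in a descending clock auction and revises the factors between auctions. Its decisions are irrevocable: a bid that leaves the auction cannot return, and a contract may outlast the system for which its factor was computed.

Evans, Tindemans and Angeli [1] supplied the operational basis for storage factors. They found a causal policy that minimises energy-not-served (ENS) for a discharging fleet, and expressed the minimum as the largest gap between two curves; see also [2]. This fixes the expected ENS (EENS) of every fleet. It leaves open whether a market built on the resulting factors buys a good fleet.

Marginal factors are known to support an optimal mix when they are evaluated at that mix [3], [4]. However, the mix depends on costs that the auction is meant to reveal, and the factors are sensitive to it [5]. One response is to collect all costs and solve a stochastic programme [6]. We know of no worst-case analysis of the simpler rules based on de-rating.

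The general theory does not provide one. Wolsey's bounds for greedy submodular covering [7] depend on the range of marginal values or on the final coverage gap, and so on the risk model and the target. Clock auctions have strong incentive properties [8], [9] and are efficient for matroid constraints [10]. Their performance has been bounded in several other settings, including knapsack constraints [11], but an EENS standard is of neither form.

This paper establishes the following, for small bids with durations in $[1,R]$:

- Awarding contracts in turn at marginal factors has worst-case cost ratio exactly $1+\ln R$. The guarantee survives arbitrary changes of the standard.
- A descending clock with the best fixed factors has ratio exactly $\sqrt R$. The square root of duration is a best choice.
- A descending clock with updated marginal factors has ratio exactly $R$.
- A clock that plans exits jointly, and lowers prices only where enough capacity can be spared, has ratio $O(\log^2R)$.
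- No deterministic clock has a ratio bounded independently of $R$, however it adapts its prices.

The last two bounds are both powers of $\log R$, but they do not match.

## II. Problem Framework

An operator knows the risk model, and the power and duration of every unit on offer. Costs are private and constant, and each bid is accepted whole or not at all. Performance is measured by the true cost of the winners, rather than by the payments made to them.

As in [1], network constraints are absent, units are full when a shortfall event begins, and they only discharge during it. Firm capacity can be included as a class whose duration equals that of the longest event. All lower bounds are proved in this model. The upper bounds hold for a wider class of standards, which includes fleets that recharge.

## III. Mathematical Formulation

### A. Problem description

There are $n$ duration classes, $1\le x_1<\dots<x_n\le R$, with $R>1$. Bid $i$ has class $k(i)$, power $p_i\le\delta$ and cost per unit of power $c_i\in[0,\bar c]$. For a set $S$ of bids, write $c(S)=\sum_{i\in S}p_ic_i$, and let $y(S)\in\mathbb R^n$ list its total power in each class. The energy that a fleet $y$ can deliver in time $\tau$ is

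$$C_y(\tau)=\sum_k y_k\min\{x_k,\tau\}.$$

There are finitely many events $\omega$, with probabilities $q_\omega$. Each is a bounded, non-zero request of length at most $T$. Let $D_\omega(\tau)$ be the largest energy requested in any set of times of total length $\tau$.

By [1], the minimum ENS equals $\sup_{p\ge0}[E(p)-\Omega(p)]^+$, where $E$ is the $E$-$p$ transform of the request and $\Omega$ is the capacity curve of the fleet. Since $E(p)=\max_\tau[D_\omega(\tau)-p\tau]$ and $C_y(\tau)=\min_{p\ge0}[\Omega(p)+p\tau]$, the EENS is

$$F(y)=\sum_\omega q_\omega\max_{0\le\tau\le T}\big[D_\omega(\tau)-C_y(\tau)\big].\tag{1}$$

We use (1) to define $F$ on all of $\mathbb R^n$. A constant request of duration $\tau$ and energy $d$ is called a *rectangle*. Its ENS, for $y\ge0$, is $[d-C_y(\tau)]^+$.

### B. De-rating factors and standards

Let $\tau_\omega$ be the smallest maximiser in (1). The *marginal factors* at $y$ are

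$$w_k=\sum_\omega q_\omega\min\{x_k,\tau_\omega\}.\tag{2}$$

They measure the fall in EENS per unit of added power, and only their ratios matter. They belong to the cone

$$W=\{w\ge0:\ w_k\le w_l\le (x_l/x_k)\,w_k\ \text{ for } k\le l\}.$$

Every non-zero member of $W$ is strictly positive.

**Definition III.1.** A *standard* is a non-empty proper subset $\mathcal A$ of $\mathbb R^n$ that is an intersection of half-spaces $\{y:w\cdot y\ge b\}$ with $w\in W\setminus\{0\}$. A set $S$ of bids is *adequate* if $y(S)\in\mathcal A$.

We assume that the set of all bids is adequate. By (1), $\{y:F(y)\le\bar F\}$ is a standard for each target $\bar F\ge0$. We call it an *EENS standard*.

The definition also covers recharging under perfect foresight. Suppose that one unit of class $k$ has a compact convex set $\mathcal U_k\ni0$ of discrete time output profiles, with $\mathcal U_k\subseteq\mathcal U_l\subseteq(x_l/x_k)\mathcal U_k$ for $k\le l$. This holds in the usual linear model of initially full units that share an efficiency and a ratio of charge to discharge rating. By the minimax theorem, the minimum ENS for a request $d$ is

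$$\max_{0\le\phi\le\mathbf 1}\Big[\phi\cdot d-\sum_ky_k\max_{u\in\mathcal U_k}\phi\cdot u\Big],$$

and the coefficients of $-y$ again form a vector in $W$.

### C. Cost ratio

**Definition III.2.** The *ratio* of a procurement rule is the infimum of those $\alpha$ with the following property. For each list of durations in $[1,R]$ there is a $\beta$, depending only on that list and on $R$, such that the winning set $S$ is adequate and

$$c(S)\le\alpha\,c(O)+\beta\,\delta\bar c$$

for every EENS standard, every pool of bids and every adequate set $O$.

The additive term accounts for indivisibility and vanishes as the bids become small.

## IV. Results on De-rated Procurement

Proofs of the theorems are collected in the Appendix.

### A. Cumulative contracting

Standards $\mathcal A_1,\mathcal A_2,\dots$ are announced in turn, each without warning. While the contracted fleet $y$ fails the current standard $\mathcal A_t$, the *cumulative marginal rule* takes $w\in W$ such that $w\cdot z>w\cdot y$ for all $z\in\mathcal A_t$. It then contracts an available bid with the least $c_i/w_{k(i)}$. For an EENS standard, $w$ is given by (2). Contracts are never cancelled.

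**Theorem IV.1.** *If $O$ meets every standard announced so far, then the contracted set satisfies*

$$c(S)\le(1+\ln R)\,\big(c(O)+\delta\bar c\big).$$

*The ratio of the rule is exactly $1+\ln R$, even for a single unchanging EENS standard.*

The set $O$ may be chosen with hindsight. The theorem therefore bounds the combined cost of myopic de-rating and of not knowing how the system will develop.

### B. Descending clocks

A *clock auction* starts every bid at the price $\bar c$ and makes decreasing offers to one bid at a time. A bid leaves permanently when it is offered less than its cost. Those that remain at the end win, and are paid the last price they accepted. They must form an adequate set whatever the costs are. Responding truthfully is a dominant strategy [8], [9].

Call a remaining bid *essential* if its exit would violate the standard. A *de-rated clock* with positive factors $f$ repeatedly removes a bid with the highest $c_i/f_{k(i)}$, by lowering a common price per de-rated unit. It stops when some remaining bid is essential, or when all remaining costs are zero. The factors may be fixed. Alternatively, they may be set to the marginal factors of the remaining fleet before each exit, with $f=\mathbf 1$ whenever these vanish.

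For $y\in\mathcal A$, define the *surplus* at prices $w$ as

$$X(y,w)=w\cdot y-\inf_{z\in\mathcal A}w\cdot z.$$

**Lemma IV.2.** *Let $S$ and $O$ be adequate, and let $a,b\ge1$. Suppose that $c_i\le a\,w_{k(i)}$ for $i\in S$ and $w_{k(i)}\le b\,c_i$ for $i\notin S$. Then $c(S)\le ab\,c(O)+a\,X(y(S),w)$.*

*Proof.* We have $w\cdot y(S\setminus O)\le w\cdot y(O\setminus S)+X(y(S),w)$. Hence $c(S\setminus O)\le ab\,c(O\setminus S)+aX(y(S),w)$. Add $c(S\cap O)$ to both sides. ∎

**Theorem IV.3.** *For any standard, the de-rated clock with $f_k=\sqrt{x_k}$ satisfies $c(S)\le\sqrt R\,c(O)+R\delta\bar c$ for every adequate $O$. No fixed factors have ratio below $\sqrt R$, even if they depend on the standard and on the sizes and durations of the bids.*

**Theorem IV.4.** *The de-rated clock with updated marginal factors has ratio exactly $R$.*

Updating can be harmful because the first exits are decided while the fleet is heavily oversupplied. The marginal factors then reflect rare events, which need not resemble those that finally bind.

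## V. A Look-ahead Clock Auction

### A. Notation

Group the classes into *bands* according to the value of $\lfloor\log_2x_k\rfloor$. Let $B_1,\dots,B_m$ be the non-empty bands and $j(k)$ the band of class $k$. Set

$$H=2\lfloor\log_2R\rfloor+4,\qquad \eta=\frac1{mH}.$$

Let $y$ be the remaining fleet. The auction maintains three objects.

- A price $\pi_j$ for each band, which all of its remaining bids have accepted.
- A *reference fleet* $v\in\mathcal A$ with $v\le y\le v+\delta\mathbf 1$. The quantity $v_k+\delta-y_k$ is the *credit* of class $k$. It records exits that have not yet been deducted from $v$.
- A set $Z$ of *live* classes. A band is *open* if it contains a live class and *closed* otherwise.

For a set $Y$ of classes, the value of the best plan for further exits is

$$U(Y)=\max\Big\{\sum_k\pi_{j(k)}r_k:\ r\ge0,\ r_k=0\text{ for }k\notin Y,\ v-r\in\mathcal A\Big\}.$$

Thus $U(B_j)=\pi_jQ_j$, where $Q_j$ is the largest power that could be removed from band $j$ alone. Finally, define

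$$\Lambda=\max\Big\{U(Z),\ \max_{j\text{ closed}}\pi_jQ_j/\eta\Big\}.$$

To *start a round* in a band means to make all of its classes live and mark all of its remaining bids as untested.

### B. Algorithm

If the offered fleet satisfies $y-2\delta\mathbf 1\notin\mathcal A$, accept every bid. Otherwise set $v=y-\delta\mathbf 1$, $Z=\emptyset$ and every $\pi_j=\bar c$. Then repeatedly perform the first applicable step.

1. **Stop** if $\Lambda\le\delta\bar c$.
2. **Open.** If a closed band has $\pi_jQ_j=\eta\Lambda$, start a round in it.
3. **Test.** If a live class $k$ has zero credit and an untested bid, offer that bid $\pi_{j(k)}/2$ and mark it as tested.
4. **Retire.** If a live class has zero credit, remove it from $Z$. If it was the last live class of its band $j$, halve $\pi_j$. In that case also start a new round in the band if $\pi_jQ_j\ge\eta\Lambda$, using the halved price and the value of $\Lambda$ from before this step.
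5. **Advance.** Let $r$ attain $U(Z)$. Replace $v$ by $v-sr$, increasing $s$ from zero until a live class has zero credit, or a closed band has $\pi_jQ_j=\eta U(Z)$, or $U(Z)=\delta\bar c$.

In step 5 the classes leave in the proportions of one feasible plan, so that no surplus shrinks proportionally faster than $\Lambda$. Steps 2 and 4 allow a price to fall only when the capacity that its band can spare is valuable relative to $\Lambda$.

**Theorem V.1.** *For any standard, the look-ahead clock terminates with an adequate set $S$. For every adequate $O$,*

$$c(S)\le22\,m\,(H+1)\,c(O)+(2nR+3)\,\delta\bar c.$$

*Since $m\le\min\{n,1+\log_2R\}$, its ratio is $O(\log^2R)$.*

### C. A limit on all deterministic clocks

**Theorem V.2.** *Let $M\ge4$ be an integer and $R\ge(32M^2)^{2M}$. Every deterministic clock auction has ratio at least $3\sqrt M/8$. Its ratio is therefore $\Omega(\sqrt{\log R/\log\log R})$ as $R\to\infty$.*

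This allows a separate price for every bid and unlimited computation.

## VI. Numerical Results

Table I evaluates the exact ratios. A pool that ranges from half-hour to twelve-hour units has $R=24$. Adding hundred-hour units gives $R=200$.

| Rule | $R=8$ | $R=24$ | $R=200$ | $R=2000$ |
|---|---|---|---|---|
| Cumulative, marginal factors | 3.08 | 4.18 | 6.30 | 8.60 |
| Clock, best fixed factors | 2.83 | 4.90 | 14.1 | 44.7 |
| Clock, marginal factors | 8 | 24 | 200 | 2000 |

*Table I. Worst-case cost ratios.*

These are worst cases and are not estimates for the GB system. They show that the same marginal factors carry very different guarantees according to whether they govern entry or exit.

The bound of Theorem V.1 has a large constant. With every band occupied, it improves on $\sqrt R$ only for $R$ above about $10^9$. Its role is to show that a loss polynomial in $R$ is not inherent in the clock format.

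## VII. Conclusions and Future Work

For small bids from a fixed pool at a single node, three natural uses of de-rating factors have exact worst-case ratios $1+\ln R$, $\sqrt R$ and $R$. The best deterministic clock auction has a ratio that is unbounded in $R$ but at most polylogarithmic.

The exact power of $\log R$ remains open. Randomised clocks, sloped demand curves and costs that change over time are not treated here.

## Appendix

### A. Proof of Theorem IV.1

*Upper bound.* Number the contracted bids $1,2,\dots$ in order of award, and write $\xi_s=x_{k(s)}$. We first show that, for every $s$,

$$\sum_{t\le s}e^{-|\ln\xi_t-\ln\xi_s|}\,p_tc_t\le c(O)+\delta\bar c.\tag{A.1}$$

Bids of zero cost are taken first, so we may assume $c_s>0$. Scale the factors $w^t$ used at each award $t$ so that $w^t_{k(t)}=c_t$. Every bid available at that award then has $c_i\ge w^t_{k(i)}$. For $t<s$, membership of $W$ gives

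$$c_t\le\max\{1,\xi_t/\xi_s\}\,w^t_{k(s)}\le\max\{1,\xi_t/\xi_s\}\,c_s,\qquad w^s_{k(t)}\ge\min\{1,\xi_t/\xi_s\}\,c_s.$$

Hence $w^s_{k(t)}\ge e^{-|\ln\xi_t-\ln\xi_s|}c_t$.

Let $S'=\{1,\dots,s-1\}$. Since $O$ meets the current standard, $w^s\cdot y(S')\le w^s\cdot y(O)$, and so

$$\sum_{t\in S'\setminus O}e^{-|\ln\xi_t-\ln\xi_s|}p_tc_t\le w^s\cdot y(S'\setminus O)\le w^s\cdot y(O\setminus S')\le c(O\setminus S').$$

The terms with $t\in S'\cap O$ add at most $c(S'\cap O)$, and the term $t=s$ adds at most $\delta\bar c$. This proves (A.1).

Now cut $[0,\ln R]$ into cells by a Poisson process of rate one, and place bid $s$ at $\ln\xi_s$. Let $L_s$ be the event that no later bid lies in the cell of $s$. Let $I_{ts}$ be the event that $t$ and $s$ share a cell, so that $\Pr(I_{ts})=e^{-|\ln\xi_t-\ln\xi_s|}$.

Conditioning on $I_{ts}$ has the same effect as deleting the cuts between the two bids. Deleting cuts can only destroy the event $L_s$. Therefore $\Pr(L_s\cap I_{ts})\le\Pr(L_s)\Pr(I_{ts})$.

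For each $t$, exactly one $s\ge t$ satisfies $L_s\cap I_{ts}$. Using (A.1),

$$c(S)=\sum_s\sum_{t\le s}\Pr(L_s\cap I_{ts})\,p_tc_t\le\big(c(O)+\delta\bar c\big)\sum_s\Pr(L_s).$$

The last sum is the expected number of occupied cells, which is at most $1+\ln R$.

*Lower bound.* Fix an integer $N\ge1$ and $\gamma\in(0,1)$. Use durations $t_j=R^{1-j/N}$ for $j=0,\dots,N$. Offer two units of power of each duration $x$, at cost $x^{1-\gamma}$. Event $j$ is a rectangle of duration $t_j$ and energy one, with probability proportional to $\theta^j$. The target is zero. One unit of duration one covers every event, at cost one.

Suppose that only durations of at least $t_j$ have been contracted, and that $j$ is the first uncovered event. The marginal factors are then proportional to $\min\{x,t_j\}+O(\theta)$. The function $x^{1-\gamma}/\min\{x,t_j\}$ has a strict minimum at $x=t_j$. For small $\theta$, the rule therefore buys this duration until the total contracted power reaches $1/t_j$.

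By induction on $j$, as $\delta\to0$ its cost tends to

$$t_0^{-\gamma}+\sum_{j=1}^Nt_j^{1-\gamma}\Big(\frac1{t_j}-\frac1{t_{j-1}}\Big)\ge R^{-\gamma}\big[1+N(1-R^{-1/N})\big].$$

This approaches $1+\ln R$ as $\gamma\to0$ and $N\to\infty$. ∎

### B. Proof of Theorems IV.3 and IV.4

*Upper bounds.* We may assume that $c(S)>0$, so that some winner is essential. Let $\lambda_s$ be the score $c_i/f^s_{k(i)}$ of the $s$-th exit, where $f^s$ denotes the factors then in use.

For square-root factors, let $\pi_k=\lambda\sqrt{x_k}$, where $\lambda$ is the least of $\bar c$ and the $\lambda_s$. For marginal factors, let $\pi$ be the componentwise minimum of $\bar c\mathbf 1$ and the vectors $\lambda_sf^s$. In both cases $\pi\in W\setminus\{0\}$. Winners have $c_i\le\pi_{k(i)}$ and losers have $c_i\ge\pi_{k(i)}$.

The exit of the essential bid would violate one of the half-spaces defining $\mathcal A$. Its normal $w\in W$ therefore satisfies $X(y(S),w)\le\delta\max_kw_k$. Scale $w$ so that $\min_kw_k/\pi_k=1$.

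For $k\le l$, both $w_l/w_k$ and $\pi_l/\pi_k$ lie in $[1,x_l/x_k]$. Hence $w\le R\pi$ for marginal factors. For square-root factors, $\pi_l/\pi_k=\sqrt{x_l/x_k}$ gives $w\le\sqrt R\,\pi$. In either case $\max_kw_k\le R\bar c$. Lemma IV.2 now gives both upper bounds.

For the lower bounds, offer one unit of power of duration $1$ ("short") and one of duration $R$ ("long"). Divide them into arbitrarily small bids, so that each quantity named below is a union of bids. Let $r_1$ and $r_2$ be the powers removed. Unspecified costs are zero, and $\gamma>0$ is arbitrarily small.

*Fixed factors.* Take a rectangle of duration $1$ and energy $1$, a rectangle of duration $R$ and energy $1+R-\sqrt R$, and target zero. The standard is

$$r_1+r_2\le1,\qquad r_1+Rr_2\le\sqrt R.$$

With $t=1/(1+\sqrt R)$, the removal $r^*=(t\sqrt R,\,t)$ is feasible.

If $f_2/f_1\ge\sqrt R$, give all short bids cost $1$, and give power $t$ of the long bids cost $(1-\gamma)\sqrt R$. A long bid can be reached only once $r_1=1$, when it is essential. The winners therefore cost at least $(1-\gamma)t\sqrt R$. The removal $r^*$ leaves cost $1-t\sqrt R=t$.

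If $f_2/f_1<\sqrt R$, give power $1/\sqrt R$ of the long bids cost $\sqrt R$, and give power $t\sqrt R$ of the short bids cost $1-\gamma$. A short bid can be reached only once $Rr_2=\sqrt R$, when it is essential. The winners again cost at least $(1-\gamma)t\sqrt R$. The removal $r^*$ leaves cost $\sqrt R\,(1/\sqrt R-t)=t$.

*Marginal factors.* Take a rectangle of duration $1$ and energy $3$ with probability $q$, and one of duration $R$ and energy $R-\frac12$ with probability $1-q$. Set the target to $3q$. Then

$$F=q(1+r_1+r_2)+(1-q)\big[r_1+Rr_2-\tfrac32\big]^+.$$

Give all short bids cost $1$, and give power $1/R$ of the long bids cost $1+\gamma$.

While $r_1+Rr_2<\frac32$, the two marginal factors are equal. For small $\delta$, all the costly long bids therefore leave first. The standard then forces $r_1\le\frac12+2q/(1-q)$, so the winners cost at least $\frac12-2q/(1-q)$. The removal $(1,1/(2R))$ is feasible and leaves cost $(1+\gamma)/(2R)$. Let $q,\gamma\to0$. ∎

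### C. Proof of Theorem V.1

Suppose first that $y-2\delta\mathbf 1\notin\mathcal A$ for the offered fleet. Some $w\in W\setminus\{0\}$ then has $w\cdot(y-y(O))\le2\delta\,w\cdot\mathbf 1\le2\delta nR\min_kw_k$. The bids outside $O$ have total power at most $2nR\delta$, and the bound follows. From now on we assume otherwise, so that initially every $Q_j\ge\delta$.

*Step 1: substitution.* Call $r\ge0$ *removable* if $v-r\in\mathcal A$. The removable vectors form a compact convex set. If $r$ is removable, $r'\ge0$, and $w\cdot r'\le w\cdot r$ for all $w\in W$, then $r'$ is removable. This has three consequences.

- (a) Entries of a removable vector may be reduced. Hence $U(Y\cup Y')\le U(Y)+U(Y')$.
- (b) Its entries on one band may be replaced by half their sum, placed on any single class of that band.
- (c) $Q_{j'}\ge Q_j/R$ for all bands $j$ and $j'$.

*Step 2: adequacy and termination.* A bid is tested only when its class has zero credit, and an advance never makes a credit negative. All credits therefore stay in $[0,\delta]$, which is to say that $v\le y\le v+\delta\mathbf 1$.

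When an advance begins, $\Lambda=U(Z)>\delta\bar c$, every live class has positive credit, and every closed band has $\pi_jQ_j<\eta U(Z)$. At $v-sr$ the vector $(1-s)r$ is removable. Conversely, if $r'$ is removable there, then $sr+r'$ was removable at $v$. Hence $U(Z)$ is multiplied by exactly $1-s$.

Each $Q_j$ is concave and upper semicontinuous in $s$, and so continuous. The advance thus ends at some $s\in(0,1)$ and multiplies $\Lambda$ by $1-s$. It keeps $v\in\mathcal A$, so $y\ge v$ is always adequate.

A round starts only if $\pi_jQ_j>\eta\delta\bar c$, and $Q_j$ never increases. Each completed round halves a price, so there are finitely many rounds. Each round contains finitely many tests and retirements, and two advances are never consecutive. The auction therefore terminates.

*Step 3: monotonicity.* Let $\sigma$ be the product of the factors $1-s$ over all advances so far. We claim the following.

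- (i) $X(v,w)/\sigma$ never decreases, for any fixed $w$.
- (ii) $Q_j/\sigma$ never decreases.
- (iii) $\Lambda/\sigma$ can increase only in an Open step, and then by a factor of at most $1+\eta$.

A removable $r$ has $w\cdot r\le X(v,w)$. Hence $X(v-sr,w)\ge(1-s)X(v,w)$, which gives (i). If $r'$ attains $Q_j$, then $sr+(1-s)r'$ is removable by convexity, which gives (ii).

For (iii), tests and advances leave $\Lambda/\sigma$ unchanged. By (a), an opening raises $U(Z)$ by at most $\eta\Lambda$. Removing a class from $Z$ cannot raise $U(Z)$, and a band is left closed only if $\pi_jQ_j<\eta\Lambda$.

It remains to consider a round that starts in a Retire step. Take any plan on the new live set. By (b), its entries on the band can be replaced by half their sum on the class just retired. This is a plan on the old live set, with the same value at the old prices. So $U(Z)$ does not increase, and (iii) follows.

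By (ii), every $Q_j$ stays positive. Hence so does $\Lambda$, using (b) for open bands.

*Step 4: final prices.* Let a star denote a value at termination, and put $a_k=\pi^*_{j(k)}/2$. Apply (b) to the open bands and (a) to the closed ones. Every removable $r$ then satisfies

$$a\cdot r\le U(Z^*)+\tfrac12\sum_{j\text{ closed}}\pi_j^*Q_j^*<(1+1/H)\Lambda^*=:\Psi.$$

The compact convex set $\{v^*-r:r\ge0,\ a\cdot r=\Psi\}$ is therefore disjoint from $\mathcal A$. Let $w\neq0$ separate the two sets, with $\mathcal A$ on the upper side.

The set $\mathcal A$ is closed under adding any vector of the dual cone of $W$, and $w\cdot z$ is bounded below on $\mathcal A$. Hence $w\in W$. Scale it so that $\min_kw_k/a_k=1$. The separation then gives

$$w\ge a,\qquad \max_kw_k\le R\bar c/2,\qquad X(v^*,w)\le\Psi.\tag{A.2}$$

*Step 5: no offer was much too low.* Put $K=2e\,m(H+1)$. We show that, if a round starts in band $j$ at price $\pi$, then

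$$w_k\le K\pi\quad\text{for all }k\in B_j.\tag{A.3}$$

We use backward induction over the rounds, ordered by starting time. Let $v^0$, $\sigma^0$, $\Lambda^0$ and $Q_j^0$ be the values just before the step that starts the round, so that $\pi Q_j^0\ge\eta\Lambda^0$. Count the Open steps from that step onwards, inclusive.

Suppose there are at most $mH=1/\eta$ of them. By (iii), $\Lambda^*/\sigma^*\le e\Lambda^0/\sigma^0$. The entries of $w$ within a band differ by a factor of at most two. Together with (i) and (A.2), this gives

$$\tfrac12w_kQ_j^0\le X(v^0,w)\le\frac{\sigma^0}{\sigma^*}\Psi\le e\Big(1+\frac1H\Big)\Lambda^0\le e\Big(1+\frac1H\Big)\frac{\pi Q_j^0}{\eta},$$

which is (A.3).

Otherwise, some band $j'$ is opened at least $H+1$ times among the first $mH+1$ openings. Use primes for values just before the first of its openings. At most $mH$ openings precede it, so $\Lambda'/\sigma'\le e\Lambda^0/\sigma^0$. By (ii) and (c), $Q'_{j'}/\sigma'\ge Q_j^0/(R\sigma^0)$. Therefore

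$$\pi'_{j'}=\frac{\eta\Lambda'}{Q'_{j'}}\le eR\,\frac{\eta\Lambda^0}{Q_j^0}\le eR\pi.$$

The price of a band is halved at least once between successive openings. The $(H+1)$-th opening of band $j'$ thus starts a later round, at a price of at most $eR\,2^{-H}\pi$. By the induction hypothesis, any $k'\in B_{j'}$ satisfies

$$w_k\le R\,w_{k'}\le K\,eR^2\,2^{-H}\pi\le K\pi,$$

because $R^2<2^{H-2}$. This proves (A.3).

*Step 6: the cost.* Each winner has $c_i\le\pi^*_{j(k(i))}\le2w_{k(i)}$. Each loser refused $\pi/2$ in some round, so (A.3) gives $w_{k(i)}\le2Kc_i$. By (A.2) and the stopping rule,

$$X(y(S),w)\le\Psi+\delta\,w\cdot\mathbf 1\le\big(\tfrac54+\tfrac12nR\big)\delta\bar c.$$

Lemma IV.2 yields $c(S)\le4K\,c(O)+(nR+3)\delta\bar c$. Finally, $4K\le22\,m(H+1)$. ∎

### D. Proof of Theorem V.2

*The fleet.* Put $b=32M^2$ and $\gamma=1/16$. For $k=0,\dots,M-1$, block $k$ consists of a short class of duration $s_k=b^{2k}$ and a long class of duration $\ell_k=Ms_k/2$. All durations lie in $[1,R]$. Each of the two classes offers total energy $E_k=b^k$, divided into $N$ equal bids, where $4$ divides $N$. Let $C$ be the curve $C_y$ of the whole pool.

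Let $g_k$ and $h_k$ be the fractions removed from the short and long class of block $k$. Let $\bar h$ be the mean of the $h_k$, and let $\Delta(\tau)$ be the resulting fall in $C(\tau)$.

At $\tau\in\{s_k,\ell_k\}$, a block $j<k$ contributes at most $2b^{j-k}E_k$ to $\Delta(\tau)$. A block $j>k$ contributes at most $2E_j\ell_k/s_j=Mb^{k-j}E_k$. These contributions total at most $E_k(M+2)/(b-1)\le\gamma E_k/M$. Hence

$$\frac{\Delta(s_k)}{E_k}=g_k+\frac{2h_k}M+\epsilon_k,\qquad\frac{\Delta(\ell_k)}{E_k}=g_k+h_k+\epsilon_k',$$

with $\epsilon_k,\epsilon'_k\in[0,\gamma/M]$.

*The standard.* For each $k$, take two rectangles:

- duration $s_k$, energy $C(s_k)$ and probability $\theta/E_k$;
- duration $\ell_k$, energy $C(\ell_k)-(1+\gamma)E_k$ and probability $48\theta/E_k$.

Here $\theta$ normalises the probabilities. Then

$$\frac F\theta=\sum_k\frac{\Delta(s_k)}{E_k}+48\sum_k\Big[\frac{\Delta(\ell_k)}{E_k}-1-\gamma\Big]^+.$$

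Set the target to $(2+\gamma)\theta$. The conditions

$$\sum_kg_k+2\bar h\le2,\qquad g_k+h_k\le1\ \text{ for all }k\tag{A.4}$$

are sufficient for adequacy. The conditions

$$\sum_kg_k+2\bar h\le2+\gamma,\qquad g_k+h_k\le1+2\gamma\ \text{ for all }k\tag{A.5}$$

are necessary.

*The costs.* Give each short class a nominal total cost of $1$ and each long class a nominal total cost of $M^{-1/2}$, shared equally among its bids. Let $\bar c$ be the largest nominal cost per unit of power.

Run the auction with these costs until some $h_k$ reaches $\frac14$, or $\sum_kg_k$ reaches $\frac14$, or the auction ends. Bids that have left keep their nominal costs. The cost of any other bid can now be lowered to zero without changing the responses given so far.

*Case 1: some $h_k$ has reached $\frac14$.* Lower to zero the costs of all remaining bids outside the short class of block $k$. By (A.5), the final value of $g_k$ is at most $\frac78$, so the winners cost at least $\frac18$.

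An alternative is to keep the whole long class of block $k$ and remove every other bid of positive cost. This has $\sum_jg_j\le\frac54$, $\bar h\le\frac14$, $g_k+h_k=1$, and $g_j+h_j\le\frac12$ for $j\ne k$. It satisfies (A.4) and costs $M^{-1/2}/4$.

*Case 2: otherwise.* Lower to zero the costs of all remaining short bids. Either the auction has ended with $\bar h<\frac14$, or $\sum_kg_k\ge\frac14$ and (A.5) limits the final $\bar h$ to $\frac{29}{32}$. The winners therefore cost at least $\frac3{32}\sqrt M$.

An alternative is to remove every long bid and keep every short one. This satisfies (A.4) and costs at most $\frac14$.

Let $N\to\infty$, so that $\delta\bar c\to0$. In either case the ratio is at least $3\sqrt M/8$. ∎
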